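# Residual-ratio momentum adapts to the whole spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Pollock, Xue, and Zhu set the momentum of Nesterov's method from ratios of successive residual norms, in order to learn the strong convexity parameter. We ask what this rule does when that parameter is too small to be observed before the iteration stops. For quadratic problems and the one-step ratio, we show that the parameter plays no role. The method reaches accuracy $\varepsilon$ in at most $C\int_{\varepsilon/4}^{\Delta_0}\sqrt{\kappa(\delta)}\,d\delta/\delta$ iterations. Here $C$ is an absolute constant, $\Delta_0$ is the initial error, and $\kappa(\delta)$ is the condition number left after discarding the lowest modes that together carry error at most $\delta$. We prove an essentially matching lower bound for every spectral profile of the initial error, and we show that no method with predetermined coefficients satisfies the upper bound. With the discrepancy principle, the method is also an order-optimal regularization method for all Hölder source conditions.

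## 1. Introduction

Momentum methods are often designed and compared on the quadratic optimization problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$

where $A$ is symmetric positive definite (SPD) and is scaled so that its eigenvalues satisfy $0<\mu=\lambda_1\le\dots\le\lambda_n=L\le1$. When $\mu$ is known, the Nesterov Accelerated Gradient (NAG) method needs $O(\mu^{-1/2}\log(1/\varepsilon))$ iterations. In inverse problems and kernel regression, however, the eigenvalues accumulate near zero, and the iteration stops long before $\mu$ is felt. The right momentum then depends on how the initial error is distributed over the spectrum.

For power-law distributions, optimal rates are attained by momentum schedules whose parameters are chosen according to the exponent [12]. With the usual schedules, NAG loses the optimal order for smooth solutions [10], unless a parameter is matched to the smoothness [7]. The conjugate gradient (CG) method needs no such information, because it minimizes $f$ over a Krylov space [4, 9].

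Other work adapts the momentum without restarts. NAG-free [3] is shown to accelerate locally. The method of [2] uses the optimal value and attains both an accelerated linear rate and the rate $O(\log^2k/k^2)$. The method of [8] needs no problem constants, and its complexity is a sum of costs over objective levels, as in [11]. These results cover general convex or strongly convex functions, but they do not exploit the spectral distribution of the error. For Fletcher–Reeves momentum with a fixed step, [13] compares the residual with the best Krylov residual, up to a factor that depends on the conditioning of the computed residuals.

Hu, Pollock, Xue, and Zhu [5] proposed a particularly simple rule. They substitute an observed convergence rate $\rho_k$ into the relation $\beta=\rho/(2-\rho)$ between the optimal momentum and rate of NAG. They prove that $\rho_k\to1-\sqrt\mu$ when $\rho_k$ is the spectral radius of the iteration matrix, and they study residual ratios for NAG numerically.

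In this work, we ask which condition number the residual-ratio rule responds to before $\mu$ becomes visible. The answer is an effective condition number $\kappa(\delta)$, which ignores the low modes that are negligible at the current error level $\delta$. We prove that each halving of the error costs $O(\sqrt{\kappa(\delta/3)})$ iterations. The method has a fixed step size and uses no restarts, tests, or function values. For (1.1), the growth bound in [8] corresponds to replacing $\kappa(\delta)$ by its upper bound $\min\{1/\mu,\|x_0-x^*\|^2/\delta\}$. Our estimate also gives every faster polynomial rate and stretched exponential rates.

Section 2 contains the analysis and the lower bound. Section 3 derives convergence rates and the regularization result. Section 4 discusses the scope of the results.

## 2. Adaptive Nesterov Acceleration

Let $x^*=A^{-1}b$ and $r_k=b-Ax_k$. We study the adaptive NAG of [5] with the estimate $\rho_k=\|r_k\|/\|r_{k-1}\|$, which is their geometric average with window $l=1$. Their NAG experiments apply the average to the stacked vectors $(r_k,r_{k-1})$, and that variant is not covered here.

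> **Algorithm 2.1** (Adaptive NAG with the residual ratio)
>
> **Input:** $A$, $b$, $x_0$. Set $x_{-1}=x_0$.
>
> **For** $k=0,1,2,\dots$
> 1. $\rho_k=\|r_k\|/\|r_{k-1}\|$ and $\beta_k=\rho_k/(2-\rho_k)$
> 2. $y_k=x_k+\beta_k(x_k-x_{k-1})$
> 3. $x_{k+1}=y_k-\nabla f(y_k)$

The momentum is not clipped at one. Write $r_{k,i}$ for the coordinates of $r_k$ in an orthonormal eigenbasis of $A$. The error and the *spectral profile* of the initial error are

$$\Delta_k=2\big(f(x_k)-f(x^*)\big)=\sum_i\frac{r_{k,i}^2}{\lambda_i},\qquad \Phi(\nu)=\sum_{\lambda_i\le\nu}\frac{r_{0,i}^2}{\lambda_i}.$$

The *effective condition number* at a level $0<\delta<\Delta_0$ and the iteration count are

$$\kappa(\delta)=\frac1{\min\{\nu:\Phi(\nu)>\delta\}},\qquad T(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\}.$$

Thus $\kappa$ is nonincreasing and $1\le\kappa(\delta)\le1/\mu$.

Set $g_k=\|r_k\|$, $u_k=r_k/g_k$, $d_k=r_k-r_{k-1}$, and $\tilde r_k=r_k+\beta_kd_k$. The choice of $\beta_k$ gives

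$$r_{k+1}=(I-A)\tilde r_k,\qquad \tilde r_k=\frac{g_k}{2-\rho_k}(2u_k-u_{k-1}),\qquad 2\beta_kg_{k-1}=(1+\beta_k)g_k. \tag{2.1}$$

We have $r_k=P_k(A)r_0$, where $P_{-1}=P_0=1$ and

$$P_{k+1}(\lambda)=(1-\lambda)\big[P_k(\lambda)+\beta_k\big(P_k(\lambda)-P_{k-1}(\lambda)\big)\big]. \tag{2.2}$$

Let $\mathcal H$ be the range of $I-A$, so that $r_k\in\mathcal H$ for $k\ge1$. If $r_1=0$, the method stops after at most one step and the upper bounds of this section are trivial, so we assume $r_1\ne0$. Then no later residual vanishes, because the projection of $2u_k-u_{k-1}$ onto $\mathcal H$ has norm at least one for $k\ge1$.

For $0\le\nu<1$, let $M_\nu$ and $N_\nu$ have the eigenvectors of $A$ and the respective eigenvalues

$$\frac{1-\lambda_i}{\lambda_i-\nu}\quad\text{and}\quad\frac{\lambda_i-\nu}{1-\lambda_i},$$

both replaced by zero when $\lambda_i\in\{\nu,1\}$. Write $M=M_0=A^{-1}-I$, $N=N_0$, and $\|v\|_M^2=\langle v,Mv\rangle$, and similarly for $N$. Then $\|r_k\|_M^2=\Delta_k-g_k^2$. On $\mathcal H$ we have $N=M^{-1}\succeq A$ and $I+N=(I-A)^{-1}$.

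### 2.1. Stability

The analysis rests on an identity that holds at every spectral level $\nu$.

**Lemma 2.1.** *Suppose $\rho_0,\dots,\rho_k\in(0,2)$. Let the scalars $p_j$ satisfy $p_{j+1}=(1-\nu)\tilde p_j$, where $\tilde p_j=p_j+\beta_j(p_j-p_{j-1})$. Assume that $\nu=0$ or that $p_j=P_j(\nu)$. Define*

$$w_k=p_{k-1}r_k-p_kr_{k-1},\qquad Q_k=(2p_kg_{k-1}-p_{k-1}g_k)^2-\langle w_k,M_\nu w_k\rangle.$$

*Then, with $\hat w_k=p_k\tilde r_k-\tilde p_kr_k$,*

$$\beta_k^2Q_k=\tilde p_k^2g_k^2-\langle\hat w_k,M_\nu\hat w_k\rangle, \tag{2.3}$$

$$Q_{k+1}=(1-\nu)^2\beta_k^2Q_k+2(p_{k+1}g_k-p_kg_{k+1})^2+\|w_{k+1}\|^2+p_k^2\langle r_{k+1},N_\nu r_{k+1}\rangle. \tag{2.4}$$

*Proof.* Equation (2.3) follows from $\beta_kw_k=\hat w_k$ and the last identity in (2.1). Put $v=(1-\nu)\hat w_k$. For $\lambda_i\ne1$,

$$v_i=w_{k+1,i}+p_k\frac{\lambda_i-\nu}{1-\lambda_i}\,r_{k+1,i}.$$

Moreover, $r_{k+1,i}=0$ if $\lambda_i=1$, and $w_{k+1,i}=0$ if $\lambda_i=\nu$. Hence

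$$\langle v,M_\nu v\rangle=\langle w_{k+1},M_\nu w_{k+1}\rangle+2p_k\langle r_{k+1},w_{k+1}\rangle+p_k^2\langle r_{k+1},N_\nu r_{k+1}\rangle.$$

Let $X=p_{k+1}g_k$ and $Y=p_kg_{k+1}$. Taking norms in $p_{k+1}r_k=p_kr_{k+1}-w_{k+1}$ shows that the middle term equals $\|w_{k+1}\|^2+Y^2-X^2$. By (2.3), $(1-\nu)^2\beta_k^2Q_k=X^2-\langle v,M_\nu v\rangle$. Now (2.4) follows from $(2X-Y)^2+Y^2-2X^2=2(X-Y)^2$. ∎

**Lemma 2.2.** *Algorithm 2.1 is well defined, with $\rho_k<3/2$ and $\rho_k^2\le\beta_k\le3$. For $k\ge1$,*

$$\gamma_k:=g_k^2-\beta_k^2\|d_k\|_M^2\ \ge\ \tfrac34(1-\beta_k)^2g_k^2+\beta_k^2\|r_k\|_N^2. \tag{2.5}$$

*Proof.* Apply Lemma 2.1 inductively with $\nu=0$ and $p_j\equiv1$, so that $w_k=d_k$ and $Q_0=g_0^2$. Since $\|d_{k+1}\|\ge|g_k-g_{k+1}|$,

$$(2g_k-g_{k+1})^2\ge Q_{k+1}\ge3(g_k-g_{k+1})^2+\|r_{k+1}\|_N^2.$$

Thus $(2-\rho_{k+1})^2\ge3(1-\rho_{k+1})^2$, so $\rho_{k+1}\le(1+\sqrt3)/2<3/2$ and the induction continues. The bounds on $\beta_k$ follow, using $\rho(2-\rho)\le1$. Finally, $\gamma_k=\beta_k^2Q_k$ and $\beta_k(g_{k-1}-g_k)=\frac12(1-\beta_k)g_k$, which gives (2.5). ∎

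Next we introduce a quadratic in $\tau$, modeled on the classical Lyapunov function of NAG [1]:

$$F_k(\tau)=(\tau-1)^2g_k^2-\|r_k+\tau\beta_kd_k\|_M^2.$$

Take $\nu=0$ in Lemma 2.1, with the solution satisfying $p_k=\tau$ and $p_{k+1}=\tau-1$. Then (2.3) gives $\beta_k^2Q_k=F_k(\tau)$. Applied to $p/\beta_{k+1}$ at index $k+1$, it gives $Q_{k+1}=F_{k+1}((\tau-1)/\beta_{k+1})$. Therefore

$$F_{k+1}\Big(\frac{\tau-1}{\beta_{k+1}}\Big)=F_k(\tau)+D_k(\tau), \tag{2.6}$$

where

$$D_k(\tau)=2\big(g_k+\tau(g_{k+1}-g_k)\big)^2+\|r_k+\tau d_{k+1}\|^2+\tau^2\|r_{k+1}\|_N^2\ge0.$$

With $e_k=\|d_{k+1}\|^2+\|r_{k+1}\|_N^2$, the triangle inequality yields

$$D_k(\tau)\le6(g_k^2+\tau^2e_k),\qquad \tau^2e_k\le2\big(D_k(\tau)+g_k^2\big). \tag{2.7}$$

Let $\pi_k=\beta_1\cdots\beta_k$, with $\pi_0=1$. By Lemma 2.2, $g_k^2/\pi_k$ is nonincreasing. For $k\le m$, put $\tau_{k,m}=(\pi_k+\dots+\pi_{m-1})/\pi_k$. Then $\tau_{k+1,m}=(\tau_{k,m}-1)/\beta_{k+1}$, so (2.6) telescopes along these values. Since $\tau_{m-1,m}=1$ and $F_{m-1}(1)=-\|\tilde r_{m-1}\|_M^2\le-\Delta_m$, we obtain

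$$\Delta_m\le-F_k(\tau_{k,m})\qquad(k<m). \tag{2.8}$$

**Lemma 2.3.** *The sequence $V_k=\sup_{\tau\ge0}(-F_k(\tau))$ is nonincreasing. For all $k<m$,*

$$\Delta_m\le V_k\le37\Delta_k,\qquad g_k^2\tau_{k,m}\le26\Delta_k.$$

*Moreover, $\Delta_m\to0$.*

*Proof.* Monotonicity follows from (2.6), and $\Delta_m\le V_k$ follows from (2.8). Both $V_k$ and $g_k^2\tau_{k,m}$ are nonincreasing in $k$. We may therefore replace $k$ by an index that minimizes $\Delta_j$ over $0\le j\le k$. This leaves two cases.

**Case 1:** $k=0$. Here $-F_0(\tau)\le\Delta_0-(\tau-1)^2g_0^2$. Hence $V_0\le\Delta_0$, and (2.8) gives $g_0^2\tau_{0,m}\le2\Delta_0$.

**Case 2:** $k\ge1$ and $\Delta_k\le\Delta_{k-1}$. We drop the index $k$. Since $\|r\|_N^2\ge\langle r,Ar\rangle\ge g^4/\Delta$ and $g^2\le\Delta$, (2.5) gives $\gamma\Delta\ge[\frac34(1-\beta)^2+\beta^2]g^4\ge g^4/4$. Together with (2.5), this shows

$$g^2\le2\sqrt{\gamma\Delta},\qquad|1-\beta|g\le2\sqrt\gamma.$$

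Let $z=\langle r,Md\rangle$. By (2.5), $\beta\|d\|_M\le g$, so $|\beta z|\le g\sqrt\Delta$. Also,

$$2z=\|r\|_M^2-\|r_{k-1}\|_M^2+\|d\|_M^2\le g_{k-1}^2-g^2+\|d\|_M^2.$$

By (2.1), it follows that $2\beta^2z\le[\frac14(1+\beta)^2-\beta^2+1]g^2\le2g^2$. Writing $\beta z=\beta^2z+(1-\beta)\beta z$, we find $g^2+\beta z\le6\sqrt{\gamma\Delta}$. Consequently, for $\tau\ge0$,

$$-F(\tau)\le\Delta+2\tau(g^2+\beta z)-\gamma\tau^2\le\Delta+12\tau\sqrt{\gamma\Delta}-\gamma\tau^2\le37\Delta.$$

At $\tau=\tau_{k,m}$ the left side is nonnegative. Thus $\tau\sqrt\gamma\le13\sqrt\Delta$, and so $g^2\tau\le26\Delta$.

Finally, (2.6) gives $\sum_{j=1}^{m-1}\|r_j\|_N^2\le F_{m-1}(1)-F_0(\tau_{0,m})\le V_0$ for every $m$. Hence $r_j\to0$. ∎

A second monotone quantity lets us compare the terms $D_k$ at different iterations.

**Lemma 2.4.** *For all $j>k\ge0$, we have $e_j/\pi_j\le400\,e_k/\pi_k$.*

*Proof.* For $k\ge1$, define

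$$a_k=\|u_k\|_N^2,\quad c_k=\|u_k-u_{k-1}\|^2,\quad\Lambda_k=(2-\rho_k)a_k+c_k,\quad G_k=\frac{g_kg_{k-1}\Lambda_k}{\pi_{k-1}}.$$

With $h_k=\rho_{k+1}(2-\rho_k)$, (2.1) reads $h_ku_{k+1}=(I-A)(2u_k-u_{k-1})$. Take the inner product with $2(I+N)(u_{k+1}-u_k)\in\mathcal H$. Since the $u_j$ are unit vectors,

$$h_k\big(c_{k+1}+2a_{k+1}-2\langle Nu_{k+1},u_k\rangle\big)=2\langle u_k-u_{k-1},u_{k+1}-u_k\rangle-c_{k+1}\le c_k.$$

Using $2\langle Nu_{k+1},u_k\rangle\le\rho_{k+1}a_{k+1}+a_k/\rho_{k+1}$, we get $h_k\Lambda_{k+1}\le\Lambda_k$. Equivalently, $G_{k+1}\le G_k$. It remains to compare $G$ with $e/\pi$.

The vector $r_{j+1}$ minimizes the $2$-strongly convex function $\|v\|_N^2+\|v-\tilde r_j\|^2$ over $\mathcal H$. Comparing with $v=r_j$, for $j\ge1$, gives $e_j\le g_j^2a_j+\beta_j^2\|d_j\|^2$. Splitting $d_j$ along $u_j$ and its orthogonal complement gives

$$\beta_j^2\|d_j\|^2\le\beta_j^2a_j\|d_j\|_M^2+\beta_j^2g_{j-1}^2c_j\le g_j^2(a_j+4c_j).$$

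Since $\frac12\le2-\rho_j\le2$, we conclude that $e_j\le4g_j^2\Lambda_j\le8\pi_jG_j$.

In the other direction,

$$\pi_kG_{k+1}=g_kg_{k+1}c_{k+1}+\|r_{k+1}\|_N^2/\beta_{k+1}.$$

The first term is at most $\|d_{k+1}\|^2$. If $\rho_{k+1}\ge\frac12$, the second is at most $3\|r_{k+1}\|_N^2$. If $\rho_{k+1}<\frac12$, we use $\|r_{k+1}\|_N^2=\langle r_{k+1},A\tilde r_k\rangle\le6g_{k+1}g_k$, which bounds the second term by $12g_k^2\le48\|d_{k+1}\|^2$. In both cases $\pi_kG_{k+1}\le49e_k$. Hence $e_j/\pi_j\le8G_{k+1}\le392\,e_k/\pi_k$. ∎

### 2.2. Residual Polynomials

As in [7, Theorem 2], we can write $P_k(1-y^2)=y^kq_k(y)$, where $q_0=1$, $q_1=y$, and

$$q_{k+1}=(1+\beta_k)yq_k-\beta_kq_{k-1}.$$

Since $\beta_k>0$, the $q_k$ are orthogonal polynomials, with real, symmetric, interlacing zeros. These zeros lie in $(-1,1)$ because $q_k(1)=1$ for all $k$. Therefore all zeros of $P_k$ lie in $(0,1]$, and the smallest one, $\theta_k$, is nonincreasing in $k$.

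The next lemma says that the method cannot overshoot at a spectral level until the error has dropped to the size of the profile near that level.

**Lemma 2.5.** *For every $m\ge1$, we have $\min_{k\le m}\Delta_k\le\frac98\Phi(2\theta_m)$.*

*Proof.* Write $\theta=\theta_m$. We may assume $\theta<1$, since otherwise $\Phi(2\theta)=\Delta_0$. For $k\le m$, all zeros of $P_k$ are at least $\theta$, so $|P_k|\le1$ on $[0,2\theta]$.

**Case 1:** $\langle r_k,N_\theta r_k\rangle<0$ for some $1\le k<m$. Since $\frac{\lambda-\theta}{1-\lambda}\ge\frac{\lambda-\theta}{1-\theta}$ for $\lambda<1$, we have $\sum_i(\lambda_i-\theta)r_{k,i}^2<0$. Hence

$$2\theta^2\sum_{\lambda_i>2\theta}\frac{r_{k,i}^2}{\lambda_i}\le\sum_{\lambda_i<\theta}\lambda_i(\theta-\lambda_i)\frac{r_{k,i}^2}{\lambda_i}\le\frac{\theta^2}4\Phi(\theta).$$

Thus $\Delta_k\le\Phi(2\theta)+\frac18\Phi(\theta)$.

**Case 2:** $\langle r_k,N_\theta r_k\rangle\ge0$ for all $1\le k<m$. Apply Lemma 2.1 with $\nu=\theta$ and $p_k=P_k(\theta)$. Since $Q_0=g_0^2$, (2.4) gives $Q_{m-1}>0$. Since $\tilde p_{m-1}=0$, (2.3) then gives

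$$0>\langle\tilde r_{m-1},M_\theta\tilde r_{m-1}\rangle={\sum_i}'\frac{r_{m,i}^2}{(1-\lambda_i)(\lambda_i-\theta)}\ge\frac1{1-\theta}{\sum_i}'\frac{r_{m,i}^2}{\lambda_i-\theta}.$$

The prime omits the indices with $\lambda_i\in\{\theta,1\}$, for which $r_{m,i}=0$. Using $0\le P_m(\lambda)\le1-\lambda/\theta$ on $[0,\theta]$, we obtain

$$\Delta_m\le{\sum_i}'\Big(\frac1{\lambda_i}-\frac1{\lambda_i-\theta}\Big)r_{m,i}^2\le\sum_{\lambda_i<\theta}\frac{P_m(\lambda_i)^2}{1-\lambda_i/\theta}\,\frac{r_{0,i}^2}{\lambda_i}\le\Phi(\theta).\qquad∎$$

**Remark.** The last display is the estimate behind Nemirovskii's analysis of CG [9]; see also [4, Chapter 7]. There it follows from orthogonality of the residuals. Here the sign of $Q_{m-1}$ takes the place of orthogonality.

Define $S_k=-P_k'(0)$, the sum of the reciprocal zeros of $P_k$, and let $J_k=\sum_{j=0}^k1/\pi_j$, with $J_{-1}=0$. Differentiating (2.2) gives $S_{k+1}-S_k=1+\beta_k(S_k-S_{k-1})$, and hence

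$$S_{k+1}-S_k=\pi_kJ_k. \tag{2.9}$$

We now use the standard principle that a positive solution of a second-order recurrence yields a Hardy inequality.

**Lemma 2.6.** *Let $0<\nu<1$, and suppose $P_j(\nu)>0$ for $0\le j<\ell$. Define*

$$R_j=\sum_{i=j}^{\ell-1}\pi_i,\qquad U_j=\sum_{i=j}^{\ell-1}\frac{R_i^2}{\pi_i},\qquad t_j=\sqrt\nu\,j+\nu S_j.$$

*Then $0<t_{k+1}-t_k\le19$ for $k<\ell$. If $\alpha>0$, $k<k'<\ell$, and $t_{k'}-t_k\ge20+36/\alpha$, then*

$$R_{k'}\le\alpha R_k,\qquad U_{k'}\le\alpha(U_k-U_{k'}).$$

*Proof.* We first show that

$$\nu U_k\le18R_k,\qquad\nu R_kJ_k\le18\qquad(k<\ell). \tag{2.10}$$

This is clear for $\ell=1$, so let $\ell\ge2$. Put $\xi_j=\beta_j(P_{j-1}(\nu)/P_j(\nu)-1)$. Then $\xi_0=0$ and $P_{j+1}(\nu)=(1-\nu)(1-\xi_j)P_j(\nu)$. By induction, for $j\le\ell-2$, we have $0\le\xi_j<1$ and

$$\frac{\xi_{j+1}}{\beta_{j+1}}=\frac1{(1-\nu)(1-\xi_j)}-1\ge\nu+\frac{\xi_j}{1-\xi_j}.$$

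Let $z_j=\min\{R_j,R_k\}$, so that $\sum_{j<\ell}(z_j-z_{j+1})^2/\pi_j=R_k$. The Cauchy–Schwarz inequality gives $\xi_jz_j^2\le\frac{\xi_j}{1-\xi_j}z_{j+1}^2+(z_j-z_{j+1})^2$. Therefore

$$\frac{\nu z_{j+1}^2}{\pi_j}\le\frac{(z_j-z_{j+1})^2}{\pi_j}+\frac{\xi_{j+1}z_{j+1}^2}{\pi_{j+1}}-\frac{\xi_jz_j^2}{\pi_j}.$$

Sum over $j\le\ell-3$. Since $\beta_{\ell-1}\le3$, the remaining terms satisfy $z_{\ell-2}^2\le4\pi_{\ell-2}R_k$, $z_{\ell-1}^2\le3\pi_{\ell-2}R_k$, and $z_\ell=0$. Hence $\nu\sum_{j<\ell}z_{j+1}^2/\pi_j\le8R_k$. Using $z_j^2\le2z_{j+1}^2+2(z_j-z_{j+1})^2$, we get $\nu\sum_{j<\ell}z_j^2/\pi_j\le18R_k$. The terms with $j\ge k$ and the terms with $j\le k$ give the two parts of (2.10).

The bound on $t_{k+1}-t_k$ follows from (2.9), (2.10), and $\pi_k\le R_k$.

Now let $Z=(U_k-U_{k'})/R_{k'}$. Since $\pi_j/R_j^2\le1/R_{j+1}-1/R_j$, the Cauchy–Schwarz inequality gives $Z\ge(k'-k)^2$. In addition,

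$$Z\ge\sum_{j=k}^{k'-1}\frac{R_j}{\pi_j}\ge\sum_{i=k}^{k'-1}\pi_i(J_i-J_{k-1})\ge S_{k'}-S_k-\frac{18}\nu.$$

Averaging the two bounds and using $s^2\ge s-1$ gives $\nu Z\ge\frac12(t_{k'}-t_k)-10\ge18/\alpha$. Thus $18R_{k'}\le\alpha\nu(U_k-U_{k'})$, and both conclusions follow from (2.10). ∎

### 2.3. Iteration Complexity

We can now bound the cost of halving the error, whatever momentum has built up earlier.

**Lemma 2.7.** *There is an absolute constant $C_0$ such that, for $0<\delta<\Delta_0$,*

$$T(\delta)-T(2\delta)\le C_0\sqrt{\kappa(\delta/3)},\qquad S_{T(\delta)}-S_{T(2\delta)}\le C_0\,\kappa(\delta/3).$$

*Proof.* Set

$$\nu=\frac1{4\kappa(\delta/3)},\qquad k=T(2\delta),\qquad m=T(\delta)-1,\qquad\ell=T(\delta/2).$$

These indices are finite by Lemma 2.3, and we may assume $k\le m$. Since $\frac98\Phi(2\nu)\le\frac38\delta<\frac12\delta$, Lemma 2.5 shows that $\theta_j>\nu$ for $1\le j<\ell$. Hence Lemma 2.6 applies.

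Let $\alpha=10^{-7}$ and $\Gamma=20+36/\alpha$. It suffices to prove $t_m-t_k<2\Gamma+19$. Indeed, this gives $t_{T(\delta)}-t_{T(2\delta)}\le2\Gamma+38$, which implies both claims.

Suppose otherwise. Since the increments of $t_j$ are at most $19$, there is $k'\in(k,m)$ with $t_{k'}-t_k\ge\Gamma$ and $t_m-t_{k'}\ge\Gamma$. Lemma 2.6 gives

$$R_{k'}\le\alpha R_k,\qquad U_{k'}\le\alpha(U_k-U_{k'}),\qquad R_m\le\alpha R_{k'}. \tag{2.11}$$

Write $\tau_j=\tau_{j,\ell}=R_j/\pi_j$.

**Step 1:** *The terms $D_j(\tau_j)$ with $j\ge k'$ have a small sum.* Since $g_j^2/\pi_j$ is nonincreasing, Lemma 2.3 and (2.11) give

$$\sum_{j=k}^{\ell-1}g_j^2\le26\Delta_k,\qquad\sum_{j=k'}^{\ell-1}g_j^2\le26\alpha\Delta_k.$$

By (2.6), (2.8), and Lemma 2.3, we also have $\sum_{j=k}^{k'-1}D_j(\tau_j)\le V_k\le37\Delta_k$. Note that $e_j\tau_j^2=(e_j/\pi_j)(R_j^2/\pi_j)$. Lemma 2.4, (2.11), and (2.7) therefore yield

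$$\sum_{j=k'}^{\ell-1}e_j\tau_j^2\le400\,U_{k'}\min_{k\le j<k'}\frac{e_j}{\pi_j}\le400\alpha\sum_{j=k}^{k'-1}e_j\tau_j^2\le800\alpha(37+26)\Delta_k.$$

Since $F_\ell(0)\ge-\Delta_\ell$, another use of (2.6) and (2.7) gives

$$-F_{k'}(\tau_{k'})\le\Delta_\ell+\sum_{j=k'}^{\ell-1}D_j(\tau_j)\le\Delta_\ell+303000\,\alpha\Delta_k.$$

**Step 2:** *We pass from the endpoint $\ell$ to the endpoint $m$.* The quadratic $F_{k'}$ is convex, since its leading coefficient is $\gamma_{k'}\ge0$. It satisfies $F_{k'}(0)\le g_{k'}^2\le37\Delta_k$ and $F_{k'}(\tau_{k'})\le0$. It is also at least $-V_{k'}\ge-37\Delta_k$ for $\tau\ge0$. Thus $|F_{k'}|\le37\Delta_k$ on $[0,\tau_{k'}]$.

Markov's inequality for polynomials of degree two now gives $|F_{k'}'|\le296\Delta_k/\tau_{k'}$ on this interval. By (2.11), $0\le\tau_{k'}-\tau_{k',m}=R_m/\pi_{k'}\le\alpha\tau_{k'}$. Combining this with (2.8) and Step 1,

$$\Delta_m\le-F_{k'}(\tau_{k',m})\le\Delta_\ell+4\cdot10^5\alpha\Delta_k\le\tfrac12\delta+0.08\,\delta<\delta.$$

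This contradicts $m<T(\delta)$. ∎

**Theorem 2.8.** *There is an absolute constant $C$ with the following property. For every SPD matrix $A$ with $L\le1$, all $b$ and $x_0$, and every $0<\varepsilon<\Delta_0$, Algorithm 2.1 satisfies*

$$T(\varepsilon)\le C\int_{\varepsilon/4}^{\Delta_0}\sqrt{\kappa(\delta)}\,\frac{d\delta}\delta.$$

*Moreover, for every $\varepsilon>0$, we have $\Delta_k\le37\varepsilon$ for all $k\ge T(\varepsilon)$.*

*Proof.* Let $\delta_i=2^i\varepsilon$. Summing Lemma 2.7 over the $i\ge0$ with $\delta_i<\Delta_0$ gives $T(\varepsilon)\le C_0\sum_i\sqrt{\kappa(\delta_i/3)}$. Since $\kappa$ is nonincreasing,

$$\log(4/3)\sqrt{\kappa(\delta_i/3)}\le\int_{\delta_i/4}^{\delta_i/3}\sqrt{\kappa(\delta)}\,\frac{d\delta}\delta.$$

These intervals are disjoint, which proves the first claim. The second follows from Lemma 2.3. ∎

### 2.4. Optimality

The lower bound uses a logarithmic integral, as in the theory of fast decreasing polynomials of Ivanov and Totik [6]. Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $P(0)=1$.

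**Lemma 2.9.** *Let $\psi\ge0$ be nondecreasing on $(0,1]$. If some $P\in\mathcal P_k$ satisfies $\psi P^2\le1$ wherever $\psi>1$, then*

$$\int_0^\infty\log^+\psi\Big(\frac1{1+t^2}\Big)\,dt\le2\pi k.$$

*Proof.* We may assume that $\{\psi>1\}$ is nonempty, with infimum $\nu_0$. Write $P(\lambda)=\prod_{j=1}^k(1-z_j\lambda)$ with $z_j\in\mathbb C$. Replace each $z_j$ by its nearest point in $[1,1/\nu_0]$, read as $[1,\infty)$ if $\nu_0=0$. Since $|1-z\lambda|=\lambda|z-1/\lambda|$, this does not increase $|P|$ on $[\nu_0,1]$. It also ensures $|P|\le1$ on $[0,\nu_0]$.

Hence $\log^+\psi\le-2\log|P|$ on $(0,1]$. The claim follows because, for $z\ge1$,

$$\int_0^\infty\log\Big|1-\frac z{1+t^2}\Big|\,dt=\int_0^\infty\log\Big|1-\frac{z-1}{t^2}\Big|\,dt-\int_0^\infty\log\Big(1+\frac1{t^2}\Big)dt=-\pi.\qquad∎$$

**Theorem 2.10.** *Let $\Phi$ be the profile of any problem (1.1), let $0<\varepsilon<\Delta_0$, and suppose*

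$$k<\frac1{2\pi}\int_\varepsilon^{\Delta_0}\sqrt{\kappa(\delta)-1}\,\frac{d\delta}\delta.$$

*Then there is a problem with $L\le1$ and profile at most $\Phi$, possibly of another dimension, such that $2(f(x)-f(x^*))>\varepsilon$ for every $x\in x_0+\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}$.*

*Proof.* The set of $t\ge0$ with $\Phi(1/(1+t^2))>\delta$ has length $\sqrt{\kappa(\delta)-1}$. By Fubini's theorem, the integral above equals the integral in Lemma 2.9 for $\psi=\Phi/\varepsilon$. Hence no $P\in\mathcal P_k$ satisfies $\Phi P^2\le\varepsilon$ on all of $[1/\kappa(\varepsilon),1]$.

This interval has positive length, and the constraints at any $k$ of its points define a compact subset of $\mathcal P_k$. Thus there is a finite subset $\Sigma$, with at least $k$ points, such that

$$\min_{P\in\mathcal P_k}\max_{\lambda\in\Sigma}\Phi(\lambda)P(\lambda)^2>\varepsilon.$$

By the minimax theorem, some probability vector $(\omega_\lambda)$ satisfies $\sum_{\lambda\in\Sigma}\omega_\lambda\Phi(\lambda)P(\lambda)^2>\varepsilon$ for all $P\in\mathcal P_k$.

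Take $A=\operatorname{diag}(\Sigma)$ and $r_{0,\lambda}^2=\lambda\omega_\lambda\Phi(\lambda)$. This problem has profile at most $\Phi$, because $\Phi$ is nondecreasing. Every admissible $x$ has residual $P(A)r_0$ with $P\in\mathcal P_k$, so its error exceeds $\varepsilon$. ∎

**Remark.** Let $T^*(\varepsilon)$ be the worst-case iteration count of the best Krylov method over all problems with profile at most $\Phi$. Since $\sqrt\kappa\le\sqrt{\kappa-1}+1$, Theorems 2.8 and 2.10 show that on each of these problems

$$T(\varepsilon)\le2\pi C\,T^*(\varepsilon/4)+C\log(4\Phi(1)/\varepsilon).$$

In this sense, Algorithm 2.1 matches the worst case of CG on every profile class at once.

**Remark.** Feedback is necessary for this. Suppose a method has $r_k=P_k(A)r_0$ with $P_k\in\mathcal P_k$ fixed in advance. If it satisfied Theorem 2.8 on one-dimensional problems, we would have $P_k(\lambda)^2\le148e^{-k\sqrt\lambda/C}$ on $(0,1]$. Restricting the integral in Lemma 2.9 to $t\le k$ would give $C^{-1}\operatorname{arsinh}k\le2\pi+\log148$, which fails for large $k$.

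## 3. Applications

### 3.1. Quadratic problems with spectral decay

**Corollary 3.1.** *Let $C$ be the constant of Theorem 2.8, and let $H,\zeta,a>0$. Each assumption below implies the corresponding bound for all $k\ge1$.*

| Assumption for $0<\nu\le1$ | Bound on $\kappa(\delta)$ | Bound on $\Delta_k$ |
|---|---|---|
| $\Phi(\nu)=0$ for $\nu<\mu$ | $1/\mu$ | $148\,\Delta_0\exp(-k\sqrt\mu/C)$ |
| $\Phi(\nu)\le H\nu^\zeta$ | $(H/\delta)^{1/\zeta}$ | $148\,H\,(2C\zeta/k)^{2\zeta}$ |
| $\Phi(\nu)\le H\exp(-\nu^{-a})$ | $\log^{1/a}(H/\delta)$ | $148\,H\exp\big(-(k/C)^{2a/(2a+1)}\big)$ |

*Proof.* The middle column follows from $\Phi(1/\kappa(\delta))>\delta$. The integral in Theorem 2.8 is then at most, respectively,

$$\mu^{-1/2}\log(4\Delta_0/\varepsilon),\qquad2\zeta(4H/\varepsilon)^{1/(2\zeta)},\qquad\log^{1+1/(2a)}(4H/\varepsilon).$$

Choose $\varepsilon$ so that this bound equals $k/C$. Then $T(\varepsilon)\le k$, which is trivial if $\varepsilon\ge\Delta_0$. Hence $\Delta_k\le37\varepsilon$. ∎

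The second row always applies with $\zeta=1$ and $H=\|x_0-x^*\|^2$. Thus every run has both the $O(1/k^2)$ rate and an accelerated linear rate at its last iterate. If $x_0-x^*=A^\sigma v$ with $\sigma>0$, the same run has $\Delta_k\le C_\sigma\|v\|^2k^{-4\sigma-2}$, with no logarithmic loss and no restriction on $\sigma$.

### 3.2. Least squares problem with noisy data

Let $K$ have full column rank and $\|K\|\le1$. We wish to recover $x^\dagger$ from data $z$ with $\|z-Kx^\dagger\|\le\eta$, where $\eta>0$. We apply Algorithm 2.1 with $A=K^TK$ and $b=K^Tz$. The discrepancy principle stops at the first index $k_*$ with $\|Kx_{k_*}-z\|\le2\eta$.

**Theorem 3.2.** *Suppose $x_0-x^\dagger=A^\sigma v$ with $\|v\|\le\omega$, where $\sigma,\omega>0$. Then*

$$k_*\le C_\sigma\Big(\frac\omega\eta\Big)^{\frac1{2\sigma+1}},\qquad\|x_{k_*}-x^\dagger\|\le C_\sigma\,\omega^{\frac1{2\sigma+1}}\eta^{\frac{2\sigma}{2\sigma+1}},$$

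*where $C_\sigma$ depends only on $\sigma$.*

*Proof.* Let $\eta_1=\|K(x^*-x^\dagger)\|$ and $\eta_2=\|Kx^*-z\|$. Then $\eta_1^2+\eta_2^2\le\eta^2$ and $\|Kx_k-z\|^2=\Delta_k+\eta_2^2$. Thus $k_*=T(\varepsilon)$ with

$$\varepsilon=4\eta^2-\eta_2^2\ge\max\{3\eta^2,4\eta_1^2\}.$$

The triangle inequality gives $\sqrt{\Phi(\nu)}\le\omega\nu^{\sigma+1/2}+\eta_1$. Since $1/\sqrt3-1/2>1/13$, it follows that

$$\kappa(\delta/3)\le(169\,\omega^2/\delta)^{1/(2\sigma+1)}\qquad(\varepsilon\le\delta<\Delta_0).$$

Summing both parts of Lemma 2.7 over $\delta=2^i\varepsilon$ proves the bound on $k_*$. It also gives

$$S_{k_*}\le\bar S:=C_\sigma'(\omega/\eta)^{2/(2\sigma+1)}.$$

We finish with the spectral splitting used for CG in [4, Chapter 7]. Let $P=P_{k_*}$. All its zeros are at least $1/\bar S$. Hence, for $0\le\lambda\le1/\bar S$, we have $0\le P(\lambda)\le1$ and $1-P(\lambda)\le\bar S\lambda\le\sqrt{\bar S\lambda}$. In the decomposition

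$$x_{k_*}-x^\dagger=P(A)A^\sigma v+(I-P(A))(x^*-x^\dagger),$$

the modes with $\lambda_i\le1/\bar S$ therefore contribute at most $\omega\bar S^{-\sigma}+\eta\sqrt{\bar S}$ to the norm. The remaining modes contribute at most $\sqrt{\bar S}\,\|K(x_{k_*}-x^\dagger)\|\le3\eta\sqrt{\bar S}$. Substituting $\bar S$ completes the proof. ∎

**Remark.** The error has the optimal order, and both orders agree with those known for CG [4, 9]. For NAG with momentum $(k-1)/(k+c)$, Kindermann [7, Theorem 5] obtains them under the restriction $\sigma\le(c-1)/4$. The residual ratio removes both the parameter and the restriction.

## 4. Conclusion

The residual ratio was introduced in [5] to estimate the convergence rate determined by $\mu$. On quadratic problems it adapts NAG to the effective condition number at every error level. The resulting iteration count is essentially optimal for every spectral profile, and the stopped iteration is an order-optimal regularization method for all Hölder source conditions.

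The constants are independent of the dimension and the spectrum, but they are large, and no attempt was made to optimize them. The proofs assume exact arithmetic and use the one-step ratio through (2.1). Stacked residuals, longer averaging windows, the adaptive heavy-ball method, and nonquadratic objectives are not covered.
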